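# The Price of Double Protection under Outliers in the Response Indicator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molina, Sued, Valdora and Yohai proposed doubly protected estimators for the distribution and quantiles of a response missing at random. They left open how to resist outliers in the response indicator. We determine how much resistance is possible under their working models: a logistic propensity score, and a linear regression with independent errors of unknown law. The covariates are nondegenerate, of fixed dimension, and have an exponential moment. The propensity score need not be bounded away from zero.

Suppose that at most $an$ responses are revealed or records added, and at most $bn$ responses are hidden or records deleted. At every law satisfying both models, the least asymptotic Kolmogorov bias of a doubly protected estimator lies between $\omega(\min\{a,b\})$ and $\omega(\min\{a,b\})+C(a+b)$. Here $\omega$ is the inverse of the generalized Lorenz curve of the propensity score. For bounded or normal covariates, and errors with a positive density, altering indicators alone attains the lower bound to first order. Finite sensitivity to such errors thus requires a propensity score bounded away from zero, whereas finite sensitivity to arbitrary added outliers does not.

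One estimator, which uses neither $a$ nor $b$, attains the upper bound with a sampling term of order $n^{-1/2}$. When only the propensity model holds, it has the best rate compatible with this property, and the minimum of $a$ and $b$ becomes their maximum.

## 1 Introduction

Let $Y$ be a response that is observed only when an indicator $A$ equals one, and let $X$ be a vector of covariates that is always observed. If $Y$ is missing at random (MAR), its distribution function $F_0$ can be estimated from a model for the propensity score $\pi(X)=\mathbb P(A=1\mid X)$, or from a model for $Y$ given $X$. Doubly protected estimators [2, 3] are consistent when either model is right.

Several authors have added resistance to outliers. Sued and Yohai [4] and Statti, Sued and Yohai [5] obtained breakdown points for estimators that rely on the regression model. Molina, Sued, Valdora and Yohai [1] combined a robust regression fit with inverse probability weights. They proved double protection for compactly supported covariates and studied robustness by simulation. In their Section 3.4 they note that a robust fit of the propensity score can make the weights more extreme, and they leave resistance to outliers in $A$ as an open problem. Further estimators were proposed by Bianco et al. [6], Cantoni and de Luna [7] and Harada and Fujisawa [8]. These works study particular procedures, and do not give the least bias compatible with double protection.

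Two other lines of work are close to ours. Khan and Tamer [9] and Dorn [10] study propensity scores that approach zero, without outliers. Ma et al. [11] introduced realisable contamination, in which only the missingness mechanism of a random fraction of the units is corrupted. Minimax results for means and regression coefficients in that model appear in [11, 12, 13]. They do not concern double protection.

Adding outliers and replacing observations usually lead to the same minimax bias up to constants, because both are governed by the total variation modulus (Donoho and Liu [14], Chen, Gao and Ren [15]). Ben-David et al. [16] separated additive from subtractive corruption, for the learnability of a specially constructed class of distributions.

In this work we show that double protection produces such a separation in the standard missing data model. When both working models hold, a regression estimator has bias $O(\varepsilon)$ under any corruption of a fraction $\varepsilon$ of the sample. A doubly protected estimator can keep this order against arbitrary added records, and against indicator errors that all go in one direction. Against indicator errors in both directions its bias can be forced up to order $\omega(\varepsilon)$, which may be an arbitrarily small power of $\varepsilon$. This happens although every recorded covariate and response is genuine.

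The paper is organized as follows. Section 2 describes the models and the outliers. Section 3 gives the lower bounds, and Section 4 an estimator that attains them. Section 5 contains two examples. All proofs are in the Appendix.

## 2 Models and outliers

### 2.1 Double protection

Let $(X_i,A_i,Y_i)$, $i\le n$, be i.i.d. with $X\in\mathbb R^d$ and $\mathbb P(A=1\mid X,Y)=\pi(X)$. We call the law of $(X,A)$ the *design*, and write $m_t(X)=\mathbb P(Y\le t\mid X)$. The working models are those of Theorem 3 in [1].

* **PS:** $\pi(x)=\pi_\gamma(x)=\operatorname{expit}(\gamma_0+\gamma_1^{\mathsf t}x)$ for some $\gamma$.
* **OR:** $Y=\beta^{\mathsf t}X+u$, where $u$ is independent of $(X,A)$ and has an arbitrary distribution function $G$.

The loss of an estimator $\widehat F$ is $\|\widehat F-F_0\|=\sup_t|\widehat F(t)-F_0(t)|$. For $p\in(0,1)$, the loss of an estimator $\widehat q$ of the $p$-quantile is its rank error
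$$\ell(\widehat q)=\max\{0,\ p-F_0(\widehat q),\ F_0(\widehat q-)-p\}.$$
The rank error of $T_p(\widehat F)=\inf\{t:\widehat F(t)\ge p\}$ is at most $\|\widehat F-F_0\|$. Hence upper bounds pass from distribution functions to quantiles, and lower bounds pass the other way.

An estimator is *doubly protected* at a design if, on uncorrupted data, its loss tends to zero in probability at every MAR law with that design which satisfies PS or OR. As usual, PS leaves the law of $Y$ given $X$ unrestricted.

We consider the following assumptions on the design, for some $c\in(0,1)$.

* **A1:** $\mathbb E e^{c|X|}\le2$.
* **A2:** For every unit vector $v$ there is $z\in[-1/c,1/c]$ such that $\mathbb E\{\pi(1-\pi)\mathrm I_H\}\ge c$, both for $H=\{v^{\mathsf t}X\le z\}$ and for $H=\{v^{\mathsf t}X\ge z+c\}$.

By compactness of the sphere, they hold for some $c$ whenever $0<\pi<1$ and $X$ has an exponential moment and is not concentrated on a hyperplane. They allow $\pi_{\min}=\operatorname{ess\,inf}\pi(X)$ to be zero.

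### 2.2 Outliers

An adversary sees the whole sample, including the missing responses, and may reorder it.

* A *positive operation* changes an indicator from 0 to 1, revealing the true response, or adds an arbitrary record.
* A *negative operation* changes an indicator from 1 to 0, or deletes a record.

An *$(a,b)$-corruption*, with $a,b\in[0,1/2]$, consists of at most $an$ positive and $bn$ negative operations. Replacing a record takes one of each. The *risk* at a law is the supremum of the expected loss over the adversaries allowed.

We also consider *unaimed errors at rate $\varepsilon$*. Each unit is marked with probability $\varepsilon$, independently of everything else, and the adversary may change only the indicators of marked units. This is realisable contamination [11] with an adversary who sees the sample.

### 2.3 Three moduli

For a logistic design, define
$$\omega(\varepsilon)=\max\{\mathbb E\Delta(X):0\le\Delta\le1,\ \mathbb E(\pi\Delta)\le\varepsilon\},\qquad \mu(\varepsilon)=\mathbb E\min\{1,\varepsilon/\pi\},$$
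$$r_n=\min_{0<s\le n^{-1/2}}\{\mu(s)+\lambda_n(s)\},\qquad \lambda_n(s)=\frac{\log\{e/(ns^2)\}}{ns}.$$
Thus $\omega(\varepsilon)$ is the largest share of the population whose respondents form a fraction at most $\varepsilon$ of the sample.

For $0<\varepsilon\le\mathbb E\pi$ the maximum is attained by a function $\Delta_\varepsilon$ that equals one on $\{\pi<s_\varepsilon\}$, a constant on $\{\pi=s_\varepsilon\}$, and zero elsewhere. Put $\Gamma(s)=\mathbb E(1-\pi/s)_+$. The inequality $\mathbb E\Delta\le\Gamma(s)+\mathbb E(\pi\Delta)/s$ is an equality at $(\Delta_\varepsilon,s_\varepsilon)$, so
$$\omega(\varepsilon)=\inf_{0<s\le1}\{\Gamma(s)+\varepsilon/s\},\qquad 0\le\varepsilon\le\mathbb E\pi.\tag{1}$$

The functions $\omega$ and $\mu$ are concave and $\Gamma\le\mu$. For $\varepsilon\le1$,
$$\varepsilon\le\mu(\varepsilon)\le\omega(\varepsilon)\le\varepsilon/\pi_{\min}.$$
Moreover $r_n\to0$ and $r_n\ge\max\{n^{-1/2},\mu(1/n)\}$. If $\mathbb E(1/\pi)<\infty$, then $r_n=O(n^{-1/2})$.

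## 3 Lower bounds

### 3.1 The cost of double protection

Changing indicators can only exchange one genuine response for another. This restriction leads to the modulus
$$\omega_P(\varepsilon)=\sup_t\ \sup\Big\{\mathbb E\Delta:\ 0\le\Delta\le\min\Big(1-m_t,\frac{m_t(1-\pi)}{\pi}\Big),\ \mathbb E(\pi\Delta)\le\varepsilon\Big\}.$$
The first theorem holds at each individual law $P$, including those at which both working models are right.

**Theorem 1.** *Let $P$ satisfy PS, and consider $(a,b)$-corruptions with $\varepsilon=\min\{a,b\}>0$.*

*(i) The risk at $P$ of every doubly protected estimator of $F_0$ has lower limit at least $\omega(\varepsilon)$ as $n\to\infty$.*

*(ii) Suppose an estimator has risk at most $\rho_n$ on uncorrupted data, at every MAR law with the design of $P$. Then its risk at $P$ is at least $\{1-3(n\varepsilon)^{-1/3}\}\omega(\varepsilon)-\rho_n$.*

*(iii) If the adversary may only change indicators, (i) and (ii) hold with $\omega_P$ in place of $\omega$.*

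*(iv) Suppose that $P$ also satisfies OR, with $G$ continuous and strictly increasing on $\mathbb R$. If $X$ is bounded, or $X$ is normal, or $\beta=0$, then $\omega_P(\varepsilon)/\omega(\varepsilon)\to1$ as $\varepsilon\to0$.*

The same obstruction applies to a single quantile.

**Theorem 2.** *Let $P$ satisfy PS and OR, with $G$ continuous and strictly increasing on $\mathbb R$. Take any doubly protected estimator of the $p$-quantile. Let $B(\varepsilon)$ be the lower limit of its risk at $P$ under $(\varepsilon,\varepsilon)$-corruptions that only change indicators. Then*
$$\liminf_{\varepsilon\to0}B(\varepsilon)/\varepsilon\ge1/\pi_{\min}.$$
*If $\beta=0$, then also $B(\varepsilon)\ge\min\{p/2,1-p\}\,(1-\mathbb E\pi)\,\omega(\varepsilon)$.*

In particular, no choice of robust fits or weights gives a doubly protected estimator finite sensitivity to outliers in $A$ when $\pi_{\min}=0$.

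### 3.2 Bounds for arbitrary estimators

**Theorem 3.** *Fix $p$ and a logistic design satisfying A2. There is $c_1=c_1(p,c)>0$ such that the following hold for every $n$ and every estimator of the $p$-quantile, even one that knows the design.*

*(i) Its maximal risk over the laws satisfying OR is at least $c_1(n^{-1/2}+a+b)$ under $(a,b)$-corruptions. Under unaimed errors it is at least $c_1(n^{-1/2}+\varepsilon)$.*

*(ii) Its maximal risk over all MAR laws is at least $c_1\omega(\max\{a,b\})$ under $(a,b)$-corruptions that only change indicators. Under unaimed errors it is at least $c_1\mu(\varepsilon)$.*

*(iii) Suppose that, on uncorrupted data, its risk is at most $C_0n^{-1/2}$ whenever OR holds. Then its maximal risk over all MAR laws, on uncorrupted data, is at least $c_2r_n$, where $c_2=c_2(p,C_0)>0$.*

## 4 An estimator that attains the bounds

### 4.1 Definition

The estimator of [1] divides the inverse probability weights by their sum. We use that sum as a diagnostic instead. If complete cases are only gained, or only lost, the change in the weighted mass of any set is at most the change in the total weight. The latter can be estimated, because the weights should average to one. This gives a band for $F_0$ that widens by itself when there are outliers, and we project a regression estimator onto it.

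The monotonicity behind this idea also underlies the bounds of Horowitz and Manski [17]. Projection onto a band goes back to Bickel [18] and Lepski [19]. The preliminary fits are minimum distance estimators in the manner of [14].

Let $N$ be the size of the corrupted sample and $\mathbb P_N$ its empirical mean. The letter $H$ ranges over the open and closed halfspaces of $\mathbb R^d$, including $\emptyset$ and $\mathbb R^d$.

**Step 1.** Let $\widehat\gamma$ minimize $\sup_H|\mathbb P_N(A-\pi_\gamma)\mathrm I_H|$ to within $1/N$. Put $\widehat\pi=\pi_{\widehat\gamma}$.

**Step 2.** Let $(\widehat\beta,\widehat G)$ minimize, to within $1/N$,
$$\sup_{H,\,v\in\mathbb R^d,\,t}\Big|\mathbb P_N\,A\,\mathrm I_H\big[\mathrm I_{\{Y\le t+v^{\mathsf t}X\}}-G\{t+(v-\beta)^{\mathsf t}X\}\big]\Big|.$$
Put $\widetilde F(t)=\mathbb P_N\widehat G(t-\widehat\beta^{\mathsf t}X)$. This is a convolution estimator of the kind used in [4].

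**Step 3.** For $0<s\le1$ let $\widehat w_s=1/\max\{\widehat\pi,s\}$, and define
$$\widehat F_s(t)=\mathbb P_NA\widehat w_s\mathrm I_{\{Y\le t\}},\qquad D(s)=\sup_H|\mathbb P_N(A-\widehat\pi)\widehat w_s\mathrm I_H|,$$
$$\widehat\Gamma(s)=\mathbb P_N(1-\widehat\pi\widehat w_s),\qquad \widehat\mu(s)=\mathbb P_N\,s\widehat w_s .$$
Let $\widehat r$ be the minimum of $\widehat\mu+\lambda_N$ over $(0,N^{-1/2}]$, attained at $\widehat s_0$. For a constant $K$, put
$$W(s)=\widehat\Gamma(s)+2D(s)+K\widehat r.$$
Let $\widehat s$ minimize $W$ over $\max\{\widehat s_0,D(1)^2\}\le s\le1$. The estimator is
$$\widehat F(t)=\operatorname{median}\big\{\widehat F_{\widehat s}(t)-W(\widehat s),\ \widetilde F(t),\ \widehat F_{\widehat s}(t)+W(\widehat s)\big\}.\tag{2}$$

Ties in Steps 1 and 3 are broken without using the responses. Since $|\widehat F_s(\infty)-1|\le\widehat\Gamma(s)+D(s)$, the function $\widehat F$ is a genuine distribution function.

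### 4.2 Risk

**Theorem 4.** *Assume A1 and A2. There are $K=K(d)$ and $C=C(d,c)$ such that the risk of (2), and hence that of each $T_p(\widehat F)$, obeys the following bounds.*

*(i) Suppose PS and OR hold. Under $(a,b)$-corruptions the risk is at most*
$$\{\omega(\min\{a,b\})-r_n\}_++C(n^{-1/2}+a+b).$$
*Under unaimed errors it is at most $C(n^{-1/2}+\varepsilon)$.*

*(ii) Suppose PS holds. Under $(a,b)$-corruptions the risk is at most $C\{r_n+\omega(\max\{a,b\})\}$. Under unaimed errors it is at most $C\{r_n+\mu(\varepsilon)\}$.*

*(iii) Suppose OR holds. On uncorrupted data the risk is at most $Cn^{-1/2}$, whatever the propensity score. If*
$$\kappa=\inf_\gamma\sup_H|\mathbb E(\pi-\pi_\gamma)\mathrm I_H|>0,$$
*then under $(a,b)$-corruptions the risk is at most $C'(n^{-1/2}+a+b)$, where $C'=C'(d,c,\kappa)$.*

Parts (ii) and (iii) show that $\widehat F$ is doubly protected. The coefficient of $\omega$ in (i) is one, as in Theorem 1. By Theorem 3, the remainder in (i) and the bounds in (ii) have the best possible order. The constant $C$ does not involve $\pi_{\min}$.

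Comparing Theorem 1 with part (iii) gives an unexpected conclusion. When $\pi_{\min}=0$ and OR holds, finite sensitivity to replaced observations is possible if the propensity model is wrong ($\kappa>0$), and impossible if it is right.

The estimator serves to show that the lower bounds are sharp. We have not optimized $K$, and we make no claim about computing it efficiently.

**Remark 1.** The bound for added outliers cannot be reached by a functional that has an influence function. Let $T$ be Fisher consistent for $F_0(t)$ under PS, and suppose $0<m_t<1$. Assume that
$$T\{(1+\eta h)P\}=T(P)+\eta\mathbb E(\psi h)+o(\eta)$$
for every bounded centred function $h$ of the observed record. The choice $h=A\mathrm I_S(X)(\mathrm I_{\{Y\le t\}}-m_t)$ preserves the design. Therefore
$$\mathbb E(\psi h)=\mathbb E\{\mathrm I_Sm_t(1-m_t)\},\qquad \mathbb E|h|=2\mathbb E\{\pi\mathrm I_Sm_t(1-m_t)\}.$$
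Taking $S=\{\pi\le s\}$ with $s\downarrow\pi_{\min}$ gives $\|\psi\|_\infty\ge1/(2\pi_{\min})$. This reflects the known form of influence functions under MAR [2].

**Remark 2.** Theorem 4(i) needs some tail condition. Let $L=\operatorname{logit}\pi(X)$. Where $L<0$, multiply the mass of complete cases by $e^{\varepsilon|L|}$, by adding cases with a very low response. Where $L>0$, multiply the mass of incomplete cases by the same factor.

The added mass is at most $\mathbb E\{e^{-|L|}(e^{\varepsilon|L|}-1)\}\le\varepsilon$, and the new propensity score is $\pi_{(1-\varepsilon)\gamma}$. A Fisher consistent functional therefore has maximal bias at least $\mathbb E(1-e^{-\varepsilon L_-})/(1+\varepsilon)$. This is not $O(\varepsilon)$ if $\mathbb E\log(1/\pi)=\infty$.

**Remark 3.** The consistency theorems of [1] are stated with $Y=g(X)+u$, for some $g$ and independent $u$, even when only PS holds. If $X$ has no atoms, Theorem 1(i) remains true at such laws under this narrower consistency requirement. In its proof, take $\Delta$ to be the indicator of a set, and subtract a large constant from the responses on that set. The bounds for changes of indicators alone use the definition of Section 2.1.

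## 5 Examples

**The simulation design of [1].** There $X$ is bivariate standard normal, and $\operatorname{logit}\pi(X)$ is centred normal with variance $\sigma^2=1.22$. If $\omega(\varepsilon)=\Phi(-z)$, then $\varepsilon\sim e^{\sigma^2/2}\Phi(-z-\sigma)$ as $z\to\infty$. Hence
$$\omega(\varepsilon)\sim\varepsilon\exp\big\{\sigma\sqrt{2\log(1/\varepsilon)}-\sigma^2\big\}.$$

By Theorems 1 and 4, this is, to first order, the least asymptotic bias of a doubly protected estimator of $F_0$ when $\varepsilon n$ indicators can be changed in each direction. The conclusion holds for the normal, Student and Cauchy errors used in [1]. The same number of arbitrary added records costs only $O(\varepsilon)$.

Direct evaluation gives $\omega(0.001)\approx0.016$ and $\omega(0.01)\approx0.082$. Replacing the responses of one percent of the sample thus forces an asymptotic error of about $0.08$.

**A Laplace covariate.** Let $X$ be standard Laplace and $\pi(x)=\operatorname{expit}(x/\alpha)$, with $0<\alpha<1$. Then $\mathbb P(\pi\le s)\asymp s^\alpha$ and $r_n\asymp(\log n/n)^{\alpha/(1+\alpha)}$. The table gives the order of the least maximal asymptotic bias of a doubly protected median. The estimator $T_{1/2}(\widehat F)$ attains all the entries at once.

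| Corruption of a fraction $\varepsilon$ | PS and OR hold | PS holds |
|---|---|---|
| Unaimed indicator errors | $\varepsilon$ | $\varepsilon^{\alpha}$ |
| Arbitrary records added | $\varepsilon$ | $\varepsilon^{\alpha/(1+\alpha)}$ |
| Responses hidden | $\varepsilon$ | $\varepsilon^{\alpha/(1+\alpha)}$ |
| Indicators changed in both directions | $\varepsilon^{\alpha/(1+\alpha)}$ | $\varepsilon^{\alpha/(1+\alpha)}$ |
| Arbitrary records replaced | $\varepsilon^{\alpha/(1+\alpha)}$ | $\varepsilon^{\alpha/(1+\alpha)}$ |

## 6 Appendix

In the lower bounds, an adversary whose random plan exceeds the budget leaves the sample unchanged. We set $\Delta_\varepsilon=1$ for $\varepsilon>\mathbb E\pi$.

**Proof of Theorem 1.** Fix $t$ and $\eta\in(0,1)$. Let $\Delta$ be $1-\eta$ times a function that is feasible for the relevant modulus.

For $\omega$, replace each observed response by $t$ with probability $\Delta(X)$. The result is an uncorrupted sample from a MAR law $Q$ with the design of $P$. Its response distribution satisfies $F_Q(t)-F_0(t)=\mathbb E\{\Delta(1-m_t)\}$, which tends to $\mathbb E\Delta$ as $t\to-\infty$.

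For $\omega_P$, reveal each missing response $Y\le t$ with probability $\pi\Delta/\{(1-\pi)m_t\}$. Hide each observed response $Y>t$ with probability $\Delta/(1-m_t)$. Here $0/0=0$, and the constraint on $\Delta$ makes both numbers at most one.

Given $X$, a response $\le t$ is now observed with probability $\pi(m_t+\Delta)$, and a response $>t$ with probability $\pi(1-m_t-\Delta)$. These add up to $\pi$. We again obtain an uncorrupted sample from a MAR law $Q$ with the design of $P$, now with $F_Q(t)-F_0(t)=\mathbb E\Delta$.

In both cases the number of operations of each sign is binomial with mean at most $(1-\eta)n\varepsilon$. By Chebyshev's inequality the budget is exceeded with probability at most $2/(\eta^2n\varepsilon)$. For any estimator $\widehat F$, the triangle inequality gives
$$\mathbb E\|\widehat F-F_0\|\ge\Big(1-\frac2{\eta^2n\varepsilon}\Big)\|F_Q-F_0\|-\mathbb E_Q\min\{1,\|\widehat F-F_Q\|\}.$$
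For a doubly protected estimator the last term tends to zero. Letting $n\to\infty$, then $\eta\to0$, and optimizing over $t$ and $\Delta$ proves (i). Taking $\eta=(n\varepsilon)^{-1/3}$ proves (ii), which is trivial if this number exceeds $1/3$. The second construction gives (iii) in the same way.

For (iv), note that $\omega_P\le\omega$. Suppose first that $\pi_{\min}>0$, which covers bounded $X$. Fix $t$. The upper constraint on $\Delta$ is strictly positive. For small $\varepsilon$, a multiple of that constraint, restricted to $\{\pi\le\pi_{\min}+\eta\}$, is feasible and satisfies $\mathbb E(\pi\Delta)=\varepsilon$. Hence $\omega_P(\varepsilon)\ge\varepsilon/(\pi_{\min}+\eta)$, while $\omega(\varepsilon)\le\varepsilon/\pi_{\min}$.

Suppose now that $\pi_{\min}=0$, so that $s_\varepsilon\to0$. Given $\eta$, there are $M$ and numbers $z_\varepsilon$ such that $S_\varepsilon=\{|\beta^{\mathsf t}X-z_\varepsilon|\le M\}$ satisfies
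$$\mathbb E(\Delta_\varepsilon\mathrm I_{S_\varepsilon})\ge(1-\eta)\,\omega(\varepsilon)$$
for small $\varepsilon$. This is clear if $\beta=0$. If $X$ is normal, then $\beta^{\mathsf t}X$ is a multiple of $\gamma_1^{\mathsf t}X$ plus an independent normal variable. The claim follows because the overshoot of a normal variable beyond a distant threshold is tight.

Take $t=z_\varepsilon-M+G^{-1}(\eta)$. On $S_\varepsilon$ we have $G\{G^{-1}(\eta)-2M\}\le m_t\le\eta$, and the left side exceeds $s_\varepsilon$ for small $\varepsilon$. Where $m_t\ge\pi$, the upper constraint equals $1-m_t$. Therefore $(1-\eta)\Delta_\varepsilon\mathrm I_{S_\varepsilon}$ is feasible, and $\omega_P(\varepsilon)\ge(1-\eta)^2\omega(\varepsilon)$. $\square$

**Proof of Theorem 2.** Suppose that $(t,\Delta)$ is feasible for $\omega_P(\varepsilon)$ and that $F_0(t)<p<F_0(t)+\mathbb E\Delta$. Apply the second construction above, with $\eta$ so small that $F_Q(t)>p$. Consistency at $Q$ forces $\widehat q\le t$ with probability tending to one. Hence $B(\varepsilon)\ge p-F_0(t)$.

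Choose a bounded set $S\subset\{\pi\le\pi_{\min}+\eta\}$ of positive probability. For $t$ near $T_p(F_0)$, the upper constraint is bounded away from zero on $S$. Thus $\Delta=\varepsilon\mathrm I_S/\mathbb E(\pi\mathrm I_S)$ is feasible for small $\varepsilon$. Since $F_0$ is continuous and strictly increasing, we may let $p-F_0(t)$ increase to $\mathbb E\Delta\ge\varepsilon/(\pi_{\min}+\eta)$. This proves the first claim.

If $\beta=0$, then $m_t=F_0(t)$. The function $\Delta=\min\{p/2,1-p\}(1-\pi)\Delta_\varepsilon$ is feasible whenever $p/2\le F_0(t)\le p$. Both $1-\pi$ and $\Delta_\varepsilon$ are nonincreasing functions of $\pi$, so $\mathbb E\{(1-\pi)\Delta_\varepsilon\}\ge(1-\mathbb E\pi)\omega(\varepsilon)$. The second claim follows. $\square$

**Proof of Theorem 3.** Let $\theta=\min\{p,1-p\}/8$ and $0\le\Delta\le\theta$. Under $P_\pm$, let $Y$ given $X$ be uniform on $(0,p)$ with probability $p\pm\Delta(X)$, and uniform on $(p,1)$ otherwise. Every real number has rank error at least $\mathbb E\Delta$ under one of these laws. If the two corrupted samples are within total variation $1/2$, the larger risk is therefore at least $\mathbb E\Delta/4$.

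(i) For constant $\Delta$ both laws satisfy OR. If $\Delta$ is a small multiple of $n^{-1/2}$, the uncorrupted samples are within $1/2$.

Next take $\Delta=\theta\varepsilon$ with $\varepsilon=\max\{a,b\}$. Couple the samples so that they share all $(X_i,A_i)$ and each response differs with probability $2\Delta$. By Markov's inequality, more than $n\varepsilon$ responses differ with probability at most $1/8$. If $b\ge a$, hide the differing responses. If $a>b$, add to each sample the differing complete cases of the other, and shuffle. The corrupted samples then coincide. In the hiding plan, each response is hidden with conditional probability at most $2\Delta/\min\{p,1-p\}\le\varepsilon$, so it can also be carried out with unaimed errors.

(ii) Let $\Delta=\theta(1-\pi)\Delta'$, where $\Delta'\in[0,1]$ is a nonincreasing function of $\pi$. As in the previous proof, $\mathbb E\Delta\ge\theta(1-\mathbb E\pi)\mathbb E\Delta'\ge\theta c\,\mathbb E\Delta'$. Hiding the differing responses again makes the samples coincide.

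Alternatively, under $P_-$ reveal each missing response below $p$ with probability $2\pi\Delta/\{(1-\pi)(p-\Delta)\}$. Under $P_+$ reveal each missing response above $p$ with probability $2\pi\Delta/\{(1-\pi)(1-p-\Delta)\}$. Both probabilities are at most $\pi\Delta'$. Under either law, the observed masses of the two intervals become $\pi(p+\Delta)$ and $\pi(1-p+\Delta)$.

Each plan changes on average $2n\mathbb E(\pi\Delta)\le n\mathbb E(\pi\Delta')/8$ indicators. Take $\Delta'=\Delta_\varepsilon$ with $\varepsilon=\max\{a,b\}$, and use the plan with the larger budget. The corrupted samples are then within total variation $1/4$. For unaimed errors take $\Delta'=\min\{1,\varepsilon/\pi\}$, which makes the revealing probabilities at most $\varepsilon$.

(iii) We use the constrained risk argument of Brown and Low [20]. Choose $s\le n^{-1/2}$ with $\mu(s)=\lambda_n(s)$, and put $x=\log\{e/(ns^2)\}$. Then
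$$r_n\le2\mu(s),\qquad ns\mu(s)=x,\qquad \sqrt n\,\mu(s)=xe^{(x-1)/2}.$$
Let $P_0$ correspond to $\Delta=0$, and $P_+$ to $\Delta=\theta\min\{1,s/\pi\}$. The chi-square divergence for one record is $\mathbb E(\pi\Delta^2)/\{p(1-p)\}\le x/(64n)$.

Let $\mathcal A=\{|\widehat q-p|>\theta\mu(s)/4\}$. The loss is at least $\theta\mu(s)/4$ on $\mathcal A$ under $P_0$, and at least $\theta\mu(s)/2$ off $\mathcal A$ under $P_+$. Since $P_0$ satisfies OR, the Cauchy–Schwarz and Markov inequalities give
$$P_+(\mathcal A)^2\le e^{x/64}P_0(\mathcal A)\le\frac{4C_0e^{x/64}}{\theta xe^{(x-1)/2}}.$$
This is at most $1/4$ when $x\ge x_0(p,C_0)$, and the risk at $P_+$ is then at least $\theta\mu(s)/4$. When $x<x_0$, divide $\theta$ by $\sqrt{x_0}$. The samples from $P_0$ and $P_+$ are then within total variation $1/2$, and the same event gives a lower bound of order $\mu(s)$. $\square$

### Preliminaries for Theorem 4

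Write $\mathbb P_n^0$ for the empirical mean of the uncorrupted sample. Expectations of fitted functions are taken with the fit held fixed.

We use the following consequence of Theorem 2.14.1 in [21] and Bousquet's inequality [22]. Let $\mathcal S$ be a VC class, $0\le f\le B$ and $\mathbb Ef^2\le v$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_{S\in\mathcal S}|(\mathbb P_n^0-\mathbb E)f\mathrm I_S|\le C_{\mathcal S}\big(\sqrt{vx/n}+Bx/n\big),\tag{3}$$
where $C_{\mathcal S}$ depends only on the VC dimension.

Let $\mathcal S$ be the class of intersections of three halfspaces in the space of $(X,A,Y)$. Put
$$V_n=\sup_{S\in\mathcal S}|(\mathbb P_n^0-\mathbb E)\mathrm I_S|,\qquad \delta=a+b+V_n+n^{-1/2}.$$
For unaimed errors, let $a=b$ be the fraction of marked units. Write $\bar\delta=n^{-1/2}+a+b$ for $(a,b)$-corruptions, and $\bar\delta=n^{-1/2}+\varepsilon$ for unaimed errors.

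By (3), $\mathbb EV_n^2\le C/n$ and $\mathbb E\delta\le C\bar\delta$. Replacing one unit and its mark by an independent copy changes $\delta$ by at most $3/n$. Hence, for every fixed nonnegative function $f$ of a unit and its mark,
$$\mathbb E(\delta\,\mathbb P_n^0f)\le C\bar\delta\,\mathbb Ef.\tag{4}$$

Let $\delta_0$ be a small constant depending on $(d,c)$. On $\{\delta>\delta_0\}$ the loss is at most $1\le\delta/\delta_0$, which contributes at most $C\bar\delta$ to the risk. **The three lemmas below are stated on the event $\{\delta\le\delta_0\}$.** On it, $n/2\le N\le3n/2$ and $a+b\le\mathbb E\pi$.

Call $\phi(v^{\mathsf t}x)$ an *index function* if $\phi$ is monotone with values in $[0,1]$. Such a function is a mixture of indicators of halfspaces. In particular, the bound defining $D(s)$ also holds with an index function in place of $\mathrm I_H$. Likewise, every mixture $f$ of indicators of observable sets in $\mathcal S$ satisfies
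$$|\mathbb P_Nf-\mathbb Ef|\le C\delta.\tag{5}$$

**Lemma 1.** *Under PS, $D(1)\le C\delta$ and $|\widehat\gamma-\gamma|\le C\delta$. Under OR, $\|\widetilde F-F_0\|\le C\delta$.*

**Proof.** Under PS, (5) bounds the criterion of Step 1 at $\gamma$ by $C\delta$. Hence $D(1)\le C\delta$, and $|\mathbb E(\pi-\widehat\pi)\mathrm I_H|\le C\delta$ for all $H$. Since $\{\pi>\widehat\pi\}$ is a halfspace, $\mathbb E|\pi-\widehat\pi|\le C\delta$.

Write the difference of the logits as $k(x)=k_0+k_1v^{\mathsf t}x$, with $|v|=1$ and $k_1\ge0$. We have
$$|\pi-\widehat\pi|\ge\tfrac12\pi(1-\pi)\min\{1,|k|\}.$$
On one of the two halfspaces in A2, $|k|\ge ck_1/2$. Thus $k_1\le C\delta$. Integrating $\min\{1,|k_0|\}\le\min\{1,|k|\}+k_1|X|$ against $\pi(1-\pi)$ now gives $|k_0|\le C\delta$.

Under OR, the population version of the criterion in Step 2 vanishes at $(\beta,G)$. By (5) it is at most $C\delta$ at $(\widehat\beta,\widehat G)$. Write $\widehat\beta-\beta=kv$, with $|v|=1$ and $k\ge0$. Using the test vector $\widehat\beta$ in the criterion gives
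$$\big|\mathbb E\big[\pi\mathrm I_H\{G(t+kv^{\mathsf t}X)-\widehat G(t)\}\big]\big|\le C\delta\quad\text{for all }H,t.$$
The two halfspaces in A2 yield
$$G(t+kz+kc)-C\delta\le\widehat G(t)\le G(t+kz)+C\delta.$$
So $|\widehat G(t)-G(t+kz)|\le C\delta$, and $G$ increases by at most $C\delta$ over any step of length $kc$. Consequently
$$|\widehat G(t-\widehat\beta^{\mathsf t}x)-G(t-\beta^{\mathsf t}x)|\le C\delta(1+|x|).$$
Integrate over $x$ and apply (5). $\square$

For the next two lemmas assume PS. Let $w_s=1/\max\{\pi,s\}$, and let $s_0$ attain the minimum defining $r_n$. Let $U^+(s)$ and $U^-(s)$ be the sums of $\widehat w_s(X)/N$ over the complete cases gained and lost through the corruption. Both are nonincreasing in $s$. Put
$$Z=\sup_{S\in\mathcal S}|(\mathbb P_n^0-\mathbb E)Aw_{s_0}\mathrm I_S|,\qquad \xi=C_1\delta\Big(1+\mathbb P_n^0\frac{Ae^{c(1+|X|)}}{\pi}\Big),$$
with $C_1=C_1(d,c)$ large. By (4) and A1, $\mathbb E\xi\le C\bar\delta$.

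Apply (3) with $B=1/s_0$ and $v=\mu(s_0)/s_0$. It gives $Z\le C_d\{\mu(s_0)+x/(ns_0)\}$ with probability at least $1-e^{-x}$. Integrating over $x\ge\log\{e/(ns_0^2)\}$ yields
$$\mathbb E(Z-C_dr_n)_+\le C_ds_0\le C_dn^{-1/2}.\tag{6}$$

**Lemma 2.** *For all $s\in(0,1]$ and all $H$,*
$$|\mathbb P_N\widehat\pi\widehat w_s\mathrm I_H-\mathbb E\pi w_s\mathrm I_H|\le\xi,\qquad|\widehat\Gamma(s)-\Gamma(s)|\le\xi,\qquad r_n/2-\xi\le\widehat r\le2r_n+\xi.\tag{7}$$
*If $s\ge s_0$ and $J$ is a half-line or $\mathbb R$, then*
$$-U^-(s)-2Z-\xi\ \le\ \mathbb P_NA\widehat w_s\mathrm I_H\mathrm I_J(Y)-\mathbb E\,\pi w_s\mathrm I_H\mathrm I_J(Y)\ \le\ U^+(s)+2Z+\xi.\tag{8}$$

**Proof.** Let $h=|\widehat\gamma-\gamma|\le C\delta\le c$. Then $|\log\widehat\pi-\log\pi|\le h(1+|x|)$.

The functions $\widehat\pi\widehat w_s=\min\{1,\widehat\pi/s\}$ and $s\widehat w_s=\min\{1,s/\widehat\pi\}$ are index functions. They differ from $\pi w_s$ and $sw_s$ by at most $h(1+|x|)$. With (5), this proves the first two bounds in (7), and also $\sup_s|\widehat\mu(s)-\mu(s)|\le\xi$. Thus $|\widehat r-r_N|\le\xi$. Rescaling $s$ by $\sqrt{n/N}$ and using the concavity of $\mu$ shows that $r_n/2\le r_N\le2r_n$.

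For (8), write $f=\mathrm I_H\mathrm I_J(Y)$. The difference between $\mathbb P_NA\widehat w_sf$ and $(n/N)\mathbb P_n^0A\widehat w_sf$ lies between $-U^-(s)$ and $U^+(s)$. Next,
$$|\widehat w_s-w_s|\le w_s\{e^{h(1+|x|)}-1\}\le\frac hc\,\frac{e^{c(1+|x|)}}{\pi}.$$
Since $w_s/w_{s_0}$ is an index function, $|(\mathbb P_n^0-\mathbb E)Aw_sf|\le Z$. Finally $n/N\le2$, $|n/N-1|\le2\delta$, and MAR gives $\mathbb EAw_sf=\mathbb E\pi w_sf\le1$. Combining these bounds proves (8). $\square$

Let $\mathcal E=\{\|\widehat F_{\widehat s}-F_0\|-W(\widehat s)\}_+$ be the amount by which the band misses $F_0$. From (2),
$$\|\widehat F-F_0\|\le\max\{\|\widetilde F-F_0\|,\mathcal E\},\qquad\|\widehat F-F_0\|\le2W(\widehat s)+\mathcal E.\tag{9}$$
The next lemma is the main step. The miss is controlled by the smaller of $U^+$ and $U^-$, and the width by their sum.

**Lemma 3.** *Let $K\ge4C_d+4$ and $\zeta=\xi+(Z-C_dr_n)_+$. For every $s\in(0,1]$,*
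$$\mathcal E\le\big[\Gamma(s)+\min\{U^+(s),U^-(s)\}-r_n\big]_++C\zeta,\tag{10}$$
$$W(\widehat s)\le C\big\{\Gamma(s)+U^+(s)+U^-(s)+r_n+\mu(\delta^2)+\zeta\big\}.\tag{11}$$

**Proof.** Suppose first that $s\ge s_0$, and put $s'=\max\{s,\widehat s\}$. Abbreviate $D=D(\widehat s)$ and $\widehat\Gamma=\widehat\Gamma(\widehat s)$. For a half-line $J$ let
$$\Lambda(J)=\mathbb P_NA\widehat w_{\widehat s}\mathrm I_J(Y)-\mathbb P(Y\in J).$$
Taking $H=\mathbb R^d$ in the definition of $D$ gives
$$-\widehat\Gamma-D\le\Lambda(J)+\Lambda(J^c)\le D.\tag{12}$$
A one-sided bound valid for all half-lines therefore yields a two-sided one.

*Using the lost cases.* We have $\widehat w_{\widehat s}\ge\widehat w_{s'}$ and $\Gamma(s')\le\Gamma(s)+\widehat\Gamma+\xi$. The left inequality of (8) gives
$$\Lambda(J)\ge-\widehat\Gamma-\Gamma(s)-U^-(s)-2Z-2\xi.$$

*Using the gained cases.* The function $1-\widehat w_{s'}/\widehat w_{\widehat s}$ is an index function. Hence
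$$\mathbb P_NA(\widehat w_{\widehat s}-\widehat w_{s'})\le D+\mathbb P_N\widehat\pi(\widehat w_{\widehat s}-\widehat w_{s'})=D+\widehat\Gamma(s')-\widehat\Gamma\le D+\Gamma(s)+\xi.$$
The right inequality of (8) then gives
$$\Lambda(J)\le D+\Gamma(s)+U^+(s)+2Z+2\xi.$$

Combining each of these bounds separately with (12), we obtain
$$\|\widehat F_{\widehat s}-F_0\|\le\widehat\Gamma+2D+\Gamma(s)+\min\{U^+(s),U^-(s)\}+2Z+2\xi.$$
For $s<s_0$, apply this at $s_0$, which adds at most $\Gamma(s_0)\le r_n$. Now subtract $W(\widehat s)$ and use $K\widehat r\ge(2C_d+2)r_n-K\xi$. This proves (10).

For (11), evaluate $W$ at the admissible point $s''=\max\{s,s_0,\widehat s_0,D(1)^2\}$. By (7) and (8),
$$D(s'')\le U^+(s)+U^-(s)+2Z+2\xi.$$
Using $\Gamma\le\mu$, $\widehat\Gamma\le\widehat\mu$ and Lemma 1,
$$\widehat\Gamma(s'')\le\Gamma(s)+r_n+\widehat r+C\mu(\delta^2)+\xi.$$
The bound on $\widehat r$ in (7) completes the proof. $\square$

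**Proof of Theorem 4.** Assume PS. By (6), $\mathbb E\zeta\le C\bar\delta$. Concavity and Jensen's inequality give
$$\mathbb E\mu(\delta^2)\le C\{\mathbb E\mu(a+b)+\mu(1/n)\}\le C\{\mathbb E\mu(a+b)+r_n\}.$$
In the next two paragraphs, expectations are restricted to $\{\delta\le\delta_0\}$.

*Parts (i) and (ii) for $(a,b)$-corruptions.* We have $U^+(s)\le(1+2b)a/s$ and $U^-(s)\le(1+2b)b/s$. Minimizing (10) and (11) over $s$ by means of (1) gives
$$\mathbb E\mathcal E\le\{\omega(\min\{a,b\})-r_n\}_++C\bar\delta,\qquad \mathbb EW(\widehat s)\le C\{r_n+\omega(\max\{a,b\})\}.$$
Both claims follow from (9) and Lemma 1.

*Parts (i) and (ii) for unaimed errors.* Let $R$ be the indicator of being marked. For every $s$,
$$U^-(s)\le\mathbb P_n^0\{RAe^{c(1+|X|)}/\pi\},$$
and the right side has mean at most $C\varepsilon$. Letting $s\to0$ in (10) gives $\mathbb E\mathcal E\le C\bar\delta$. Moreover,
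$$U^+(\varepsilon)\le\mathbb P_n^0(Rw_\varepsilon)+C\delta\,\mathbb P_n^0\{R(1+|X|)/\varepsilon\}.$$
By (4), the right side has mean at most $\mu(\varepsilon)+C\bar\delta$. Taking $s=\varepsilon$ in (11) gives $\mathbb EW(\widehat s)\le C\{r_n+\mu(\varepsilon)\}$. Apply (9) and Lemma 1 again.

*Part (iii).* We now assume OR only. By (9) and Lemma 1 it suffices to bound $\mathbb E\mathcal E$. With $\widehat w=\widehat w_{\widehat s}$,
$$\widehat F_{\widehat s}(t)-F_0(t)=\mathbb P_NA\widehat w(\mathrm I_{\{Y\le t\}}-m_t)+\mathbb P_N(A-\widehat\pi)\widehat wm_t-\mathbb P_N(1-\widehat\pi\widehat w)m_t+(\mathbb P_N-\mathbb E)m_t.$$
Under OR, $m_t$ is an index function. The last three terms are thus bounded in absolute value by $D(\widehat s)$, $\widehat\Gamma(\widehat s)$ and $C\delta$. If $Z'$ is the supremum over $t$ of the absolute value of the first term, then
$$\mathcal E\le\{Z'-D(\widehat s)-K\widehat r\}_++C\delta.\tag{13}$$

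On uncorrupted data, condition on all $(X_i,A_i)$. This fixes the weights. Put $\widehat v=\mathbb P_NA\widehat w^2$. Symmetrization and Lévy's maximal inequality bound the conditional mean of $Z'$ by a universal multiple of $\sqrt{\widehat v/n}$. By the bounded differences inequality there is a universal $C_2$ such that, for $x\ge1$, with conditional probability at least $1-e^{-x}$,
$$Z'\le C_2\sqrt{\widehat vx/n}\le\widehat s_0\widehat v+C_2^2\,x/(n\widehat s_0).$$
Since $\widehat s\ge\widehat s_0$, the function $\widehat s_0\widehat w$ is an index function. Hence
$$\widehat s_0\widehat v\le D(\widehat s)+\mathbb P_N\widehat s_0\widehat w\le D(\widehat s)+\widehat\mu(\widehat s_0).$$
Take $K\ge C_2^2$ and integrate as in (6). The first term in (13) has mean at most $Cn^{-1/2}$, which proves the first claim.

Finally suppose $\kappa>0$, and let $\delta_0$ depend on $\kappa$ as well. On $\{\delta\le\delta_0\}$, (5) gives $D(1)\ge\kappa/2$, so $\widehat s\ge\kappa^2/4$. The function $\widehat s\widehat w$ is an index function, and $\mathbb E\{A\widehat w(\mathrm I_{\{Y\le t\}}-m_t)\}=0$. By (5), $Z'\le C\delta/\kappa^2$. Substituting in (13) proves the second claim. $\square$
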